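# The Exact Limits of Causal Linear Feedback for Systems with One Constant Uncertain Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the causal feedback parameterization used in robust model predictive control (RMPC), for discrete-time linear systems whose dynamics are affine in one unknown constant parameter ranging over an interval. The best worst-case decay rate over all causal linear feedback laws, with arbitrary memory and time variation, is determined in closed form. The system is assumed controllable and observable for some parameter value. In addition, either the parameter is non-repeated, in which case output feedback is covered, or the state is measured and a generic rank condition holds. The rate is fixed by finitely many complex parameter values, infinity included, at which modes cannot be moved by feedback. This gives an exact test for feasibility at all horizons under small disturbances. It also gives the supremal gain margin of every strictly proper single-input single-output plant under linear time-varying control. Finally, for a measured state and no disturbances, the nonconvex finite-horizon min-max problem is shown to have the same value as a semidefinite program of polynomial size, provided the constraints are strictly feasible.

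## I. Introduction

Robust model predictive control (RMPC) optimizes a feedback law over a prediction horizon so that constraints hold for every admissible model. A common choice makes each input an affine function of all states measured so far. With additive disturbances alone, this parameterization leads to a convex problem [3]. With model uncertainty, the problem is nonconvex in the gains.

Schemes based on linear matrix inequalities (LMIs) deal with this through sufficient conditions. Some use one quadratic function to certify both cost and constraints [2], [5]. Others apply a semidefinite relaxation and then linearize it [4]. The starting point of this paper is the scheme of Georgiou, Tahir, Jaimoukha and Evangelou [1], which is of the second type. When such a scheme is infeasible, the cause may be the relaxation, the linearization or the feedback parameterization itself. Both examples in [1] have a single real parameter, a time-invariant gain in one and a spring constant in the other, although the conditions used there allow it to vary in time. This raises the question of what causal linear feedback can achieve against one constant parameter.

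Much is known for time-invariant controllers. Gain margin problems reduce to Nevanlinna–Pick interpolation [6], and rank-one uncertainty admits a convex parameterization [7]. Beyond that, even the simultaneous stabilization of three plants is notoriously difficult [8]. The RMPC parameterization is time-varying, however. Time variation does not help against standard unstructured perturbations [10], but it does help against constant parameters. Khargonekar, Poolla and Tannenbaum [9] showed that periodic controllers can stabilize finite families of plants, and can give bicausal plants arbitrarily large gain margins. On the other hand, some sets of plants require nonlinear dynamic feedback [11]. The exact boundary for linear time-varying feedback appears not to have been determined, even for one parameter.

Three results are established here. Firstly, the optimal decay rate over all causal linear feedback laws is found in closed form (Theorem 1). For systems that are minimal at some parameter value, this covers every output-feedback problem with a non-repeated parameter and generic state-feedback problems with a repeated one. Secondly, the disturbance-free state-feedback RMPC problem is reduced to a semidefinite program, with no loss under strict feasibility (Theorem 2). Finally, under the assumptions of Theorem 1, the same formula decides whether constraints can be met at every horizon in the presence of small disturbances (Theorem 5).

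Two ingredients have classical precedents. Chebyshev polynomials and Green's functions govern the rates of polynomial matrix iterations [12], and the product of the unstable poles limits state feedback under a sector-bounded input gain [13]. The main new step is to construct feedback that approaches all the resulting bounds at once. The controller does not know the parameter, so it uses the plant to multiply chosen signals by it.

Section II formulates the problem and states the main result. Section III treats the finite horizon. Sections IV and V prove the lower and upper bounds. Feasibility under disturbances is analyzed in Section VI, examples are given in Section VII, and Section VIII concludes.

The spectral norm is denoted by $\|\cdot\|$. For a matrix polynomial, $\|P\|_\infty:=\max_{\delta\in[-1,1]}\|P(\delta)\|$. The real polynomials of degree at most $d$ form the space $\mathcal P_d$, and $T_d$ is the Chebyshev polynomial of degree $d$. The field of real germs meromorphic at $\delta=\infty$ is $\mathbb K$. For $\alpha\in\mathbb K$, $\deg\alpha$ is the highest power in its Laurent series and $[\alpha]_+$ is its polynomial part. The degree of a matrix is the largest degree of its entries. For $\zeta\in\mathbb C$,
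$$\psi(\zeta):=\max_\pm\big|\zeta\pm\sqrt{\zeta^2-1}\big| .$$
Thus $\psi=1$ on $[-1,1]$ and $\psi>1$ elsewhere. The Kronecker, Smith and Frobenius normal forms are used as in [15]. The following form of Bernstein's inequality is needed.

**Lemma 1.** For each $\zeta\in\mathbb C\cup\{\infty\}$ there is a probability measure $\omega_\zeta$ on $[-1,1]$ such that every matrix polynomial $P=\sum_{i\le d}P_i\delta^i$ satisfies
$$\log\frac{\|P(\zeta)\|}{\psi(\zeta)^d}\le\int\log\|P\|\,d\omega_\zeta .$$
At $\zeta=\infty$ the quotient is read as $2^{-d}\|P_d\|$.

*Proof.* The function $s\mapsto s^dP((s+s^{-1})/2)$ is holomorphic on the closed unit disc, so the logarithm of its norm is subharmonic. Apply the Poisson inequality. For $\zeta\in[-1,1]$, take the point mass at $\zeta$. ∎

## II. Problem Statement

### A. System Description

Consider the system
$$\begin{aligned}x_{k+1}&=Ax_k+B_uu_k+B_pp_k+w_k,& y_k&=C_yx_k,\\ q_k&=C_qx_k+D_{qu}u_k,& p_k&=\delta q_k,\end{aligned}\tag{1}$$
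with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$ and $p_k,q_k\in\mathbb R^r$. The parameter $\delta\in[-1,1]$ is unknown and **constant**. It is called non-repeated if $r=1$. The disturbance $w_k$ is zero except in Section VI. Write
$$A_\delta:=A+\delta B_pC_q,\qquad B_\delta:=B_u+\delta B_pD_{qu}.$$
Throughout, $B_p$ has full column rank and $[C_q\ D_{qu}]\ne0$. Every nonconstant affine family $(A_\delta,B_\delta)$ can be written in this way.

The input is a causal affine feedback with real coefficients,
$$u_k=\sum_{j\le k}K_{kj}y_j+\upsilon_k .\tag{2}$$
For $C_y=I$ this is the parameterization of [1]. When $\upsilon=0$, the state is $x_N=\Phi_N(\delta)x_0$ for a polynomial matrix $\Phi_N$.

### B. Algebraic Formulation

Let $G_{qp},G_{qu},G_{yp},G_{yu}$ be the transfer matrices of (1) with the loop $p=\delta q$ open. Let $\nu(G)$ be the largest $j$ for which $z^jG(z)$ is proper, with $\nu(0)=\infty$. The shortest delay from $p$ to $q$, through either the plant or the controller, is
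$$\tau:=\min\{\nu(G_{qp}),\ \nu(G_{qu})+\nu(G_{yp})\}\ge1 .$$
The associated leading coefficients are
$$F:=\lim_{z\to\infty}z^\tau G_{qp},\qquad H:=\lim_{z\to\infty}z^{\tau-\nu(G_{yp})}G_{qu},\qquad L:=\lim_{z\to\infty}z^{\nu(G_{yp})}G_{yp}.$$
Two assumptions are used.

- **(A1)** The triple $(A_\delta,B_\delta,C_y)$ is controllable and observable for some $\delta$, and hence for all but finitely many complex $\delta$.
- **(A2)** Either $r=1$, or $C_y=I$ and $[F\ H]$ has rank $r$.

Under (A1), $G_{qu}$ and $G_{yp}$ are nonzero, so the quantities above are well defined. In both cases of (A2), $L$ has full column rank and $[F\ H]$ has full row rank. For state feedback, (A2) holds whenever $[C_qB_p\ D_{qu}]$ has rank $r$, which is generic.

The *hidden modes* of a realization are the eigenvalues that remain, with multiplicity, after those of its controllable and observable part are removed. The hidden modes of $(A_\zeta,B_\zeta,C_y)$ are denoted by $\lambda_1(\zeta),\lambda_2(\zeta),\dots$, in order of decreasing modulus. By (A1), they exist for only finitely many $\zeta\in\mathbb C$.

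When $H=0$ and $F$ is invertible, the transfer matrix from $u$ to $y$ tends to $G_{yu}-G_{yp}G_{qp}^{-1}G_{qu}$ as $\delta\to\infty$. Remove its poles, with multiplicity, from the finite limits of the eigenvalues of $A_\delta$. What remains are the *hidden modes at infinity* $\mu_1,\mu_2,\dots$, again in order of decreasing modulus. Lemma 3 below gives a realization of this limit.

Now close the loop (2) with $\upsilon=0$ and stack the signals over $k=0,\dots,N-1$. This gives
$$\mathbf q=\mathbf Cx_0+\mathbf D\mathbf p,\qquad x_N=\mathbf Ax_0+\mathbf B\mathbf p .$$
By the definition of $\tau$, the blocks of $\mathbf D$ satisfy
$$\mathbf D_{kj}=0\quad(k-j<\tau),\qquad \mathbf D_{j+\tau,j}=F+HK_jL,\tag{3}$$
for some matrices $K_j$.

**Lemma 2.** If $\tau$ divides $N$, every $j\times j$ minor of $\Phi_N$ has degree at most $N\min(j/\tau,r)$.

*Proof.* We have $\Phi_N=\mathbf A+\delta\mathbf B(I-\delta\mathbf D)^{-1}\mathbf C$ and $\mathbf D^{N/\tau}=0$. Hence the entries have degree at most $N/\tau$. Since $\det(I-\delta\mathbf D)=1$, a Schur complement argument writes each minor as
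$$\det\begin{bmatrix}I-\delta\mathbf D&-\mathbf C'\\ \delta\mathbf B'&\mathbf A'\end{bmatrix},$$
where primes denote submatrices. Only $rN$ columns of this matrix involve $\delta$. ∎

### C. RMPC Problem

As in [1], let the stacked cost signal $\mathbf z$ and constraint signal $\mathbf f$ be affine in the states and inputs, with coefficients affine in $\delta$. For a given $x_0$, the RMPC problem is
$$\inf_{K,\upsilon}\big\{\gamma^2:\ \|\mathbf z(\delta)\|^2\le\gamma^2,\ \ \mathbf f(\delta)\le\bar{\mathbf f}\quad\forall\delta\in[-1,1]\big\}.\tag{4}$$
The long-horizon capability of the parameterization is measured by
$$\rho^*:=\inf_{N\ge1}\ \inf_K\ \|\Phi_N\|_\infty^{1/N}.\tag{5}$$
If $\|\Phi_N\|_\infty<1$, restarting the feedback every $N$ steps gives a periodic controller of finite order that is exponentially stabilizing for all $\delta$. Conversely, if some causal linear feedback makes $\Phi_N\to0$ uniformly in $\delta$, then $\rho^*<1$.

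**Theorem 1.** Under (A1) and (A2), $\rho^*$ equals the largest of the following numbers, or zero if there are none:
$$\left(\frac{|\lambda_1(\zeta)\cdots\lambda_j(\zeta)|}{\psi(\zeta)^{\min(j/\tau,\,r)}}\right)^{1/j},\qquad\zeta\in\mathbb C,\ j\ge1,\tag{6}$$
$$\big(|\varphi|/2\big)^{1/\tau},\qquad\varphi\text{ an uncontrollable eigenvalue of }(F,H),\tag{7}$$
$$\big(2^{-r}|\det F|\,|\mu_1\cdots\mu_j|\big)^{1/(r\tau+j)},\qquad j\ge1,\ \text{included only if }H=0.\tag{8}$$
In (6) and (8), $j$ runs up to the number of hidden modes.

This maximum is denoted by $\varrho$. Section IV proves $\rho^*\ge\varrho$, and Section V proves $\rho^*\le\varrho$.

**Remark 1.** The parameter values in (6) need not be admissible, or even real. Modes hidden at the same value combine through their product. Modes hidden at different values do not interact. This contrasts with time-invariant design, where the interpolation conditions are coupled through a Pick matrix [6].

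## III. Exact Linearization of the Finite-Horizon Problem

In this section $C_y=I$ and $x_0$ is given, so each signal is a polynomial in $\delta$. Neither (A1) nor (A2) is needed.

For a polynomial trajectory of (1), let $d_k:=\max\{0,\deg x_1,\dots,\deg x_k\}$. Set $d_0^*:=0$. Recursively, let $d_k^*$ be the largest $d_k$ attained by trajectories with $\deg u_j\le d_j^*$ for all $j<k$. Then $d_k^*\le k$, and these integers can be computed by linear algebra. Let $\mathcal T$ be the affine space of trajectories with $\deg u_k\le d_k^*$ for $k<N$.

**Theorem 2.** Every trajectory produced by (2) lies in $\mathcal T$. Conversely, every trajectory in $\mathcal T$ outside a finite union of proper affine subspaces is produced by (2). If some element of $\mathcal T$ satisfies the constraints strictly, the value of (4) equals
$$\inf_{\mathcal T,\ \gamma^2}\left\{\gamma^2:\ \begin{bmatrix}\gamma^2&\mathbf z(\delta)^T\\ \mathbf z(\delta)&I\end{bmatrix}\succeq0,\ \ \mathbf f(\delta)\le\bar{\mathbf f}\quad\forall\delta\in[-1,1]\right\}.\tag{9}$$
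Problem (9) is a semidefinite program of size polynomial in $N$ and the signal dimensions.

*Proof.* Suppose that $u_0,\dots,u_{k-1}$ have the form (2). Let $V$ be the real span of $1$ and the entries of $x_0,\dots,x_k$. Since $B_p$ has full column rank, $V$ is also spanned by $1$ and the entries of $p_0,\dots,p_{k-1}$.

The map $v\mapsto(v-v(0))/\delta$ sends $p_j$ to $q_j$, whose entries lie in $V$. It therefore preserves $V$. It also lowers every positive degree by one, so $V=\mathcal P_{d_k}$. Hence $u_k$ has the form (2) if and only if $\deg u_k\le d_k$.

The first claim follows by induction. For the second, the set of trajectories in $\mathcal T$ with $d_k<d_k^*$ is empty or a proper affine subspace. Outside these sets, $\deg u_k\le d_k$ for every $k$.

Under strict feasibility, the strictly feasible trajectories are relatively open in $\mathcal T$ and dense in the feasible set. Continuity of the cost then gives equality of the two values.

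Finally, a symmetric matrix polynomial of degree at most $2d$ is positive semidefinite on $[-1,1]$ if and only if it equals $\Sigma_0+(1-\delta^2)\Sigma_1$, where $\Sigma_0,\Sigma_1$ are matrix sums of squares of degrees at most $2d$ and $2d-2$ [14]. This is an LMI condition, and the polynomials in (9) have degree at most $N+1$. ∎

**Remark 2.** No initial gain or linearization point is required. The gains are recovered from a solution of (9), slightly perturbed if necessary, by solving linear equations.

## IV. Lower Bound for Every Causal Linear Feedback

The behavior of the closed loop for large $\delta$ is described first.

**Lemma 3.** Suppose that $H=0$ and $F$ is invertible. There is a strictly proper system $\Sigma_\infty$, with hidden modes $\mu_j$, such that the following holds for every finite-order linear controller of period $N$. As $\delta\to\infty$:

1. Exactly $r\tau$ eigenvalues of the closed-loop monodromy matrix are unbounded. Their moduli are asymptotic to $|\varphi\delta|^{N/\tau}$, where each eigenvalue $\varphi$ of $F$ occurs $\tau$ times.
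2. The others converge to the monodromy eigenvalues of $\Sigma_\infty$ under the same controller.

*Proof.* The block matrix $(C_qA^{i+j}B_p)_{i,j<\tau}$ is anti-triangular with $F$ on its antidiagonal. Hence each state is uniquely of the form
$$x=\sum_{i<\tau}A^iB_p\eta_i+\chi,\qquad C_qA^j\chi=0\quad(j<\tau).$$
Let $i_0:=\max\{0,\tau-\nu(G_{qu})\}$. In these coordinates the dynamics have the following structure.

- Each $\eta_i$ with $i<\tau-1$ is shifted into $\eta_{i+1}$.
- The term $\delta(F\eta_{\tau-1}+D_{qu}u)$ enters $\eta_0$.
- The coordinate $\eta_{\tau-1}$ may enter every coordinate with constant coefficients.
- The coordinate $\chi$ enters only $\chi$ and $\eta_0$.
- Through $B_u$, the input enters only $\chi$ and the $\eta_i$ with $i\le i_0$.
- The output depends only on $\chi$ and the $\eta_i$ with $i\ge i_0$. This is because $H=0$ gives $\nu(G_{yp})-1\ge i_0$.

Put $\delta=t^\tau$ and $\eta_i=t^{i_0-i}\tilde\eta_i$, noting that $i_0=\tau$ if $D_{qu}\ne0$. The input and output matrices are now polynomial in $1/t$, and so is the state matrix apart from a term
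$$t\begin{bmatrix}\tilde F&0\\ *&0\end{bmatrix},\qquad\tilde F^\tau=\operatorname{diag}(F,\dots,F).$$
A constant change of coordinates removes the block $*$. The system becomes
$$\big(t\operatorname{diag}(\tilde F,0)+A^\infty,\ B^\infty,\ C^\infty\big)+O(1/t).$$
Define $\Sigma_\infty:=(A^\infty_{22},B_2^\infty,C_2^\infty)$.

Consider any matrix $t\operatorname{diag}(E,0)+M+O(1/t)$ with $E$ invertible. Its unbounded eigenvalues are asymptotic to those of $tE$. By a Schur complement argument, the others tend to the eigenvalues of $M_{22}$.

Apply this to the block-cyclic matrix formed from the $N$ closed-loop matrices, with the controller states placed in the second block. Its eigenvalues are the $N$th roots of the monodromy eigenvalues, so both claims follow. The same Schur complement shows that the open-loop transfer matrix tends to that of $\Sigma_\infty$. Hence the hidden modes of $\Sigma_\infty$ are the $\mu_j$. ∎

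**Theorem 3.** Under (A1) and (A2), there is a probability measure $\omega$ on $[-1,1]$ such that, for every $N\ge1$ and every feedback (2),
$$\int\log\|\Phi_N\|\,d\omega\ge N\log\varrho.\tag{10}$$
In particular, $\rho^*\ge\varrho$.

*Proof.* Assume $\varrho>0$. Repeating the feedback $\tau$ times gives $\Phi_N^\tau$, whose norm is at most $\|\Phi_N\|^\tau$. It therefore suffices to treat $N$ divisible by $\tau$. Let $\Lambda^j\Phi_N$ be the matrix of $j\times j$ minors. Its norm is at most $\|\Phi_N\|^j$, and at least the modulus of any product of $j$ eigenvalues of $\Phi_N$.

Suppose that $\varrho$ is attained in (6). The matrix $\Phi_N(\zeta)$ agrees with $A_\zeta^N$ on the unobservable subspace, and also modulo the controllable subspace. Hence the $\lambda_i(\zeta)^N$ are among its eigenvalues. Lemmas 1 and 2, applied to $\Lambda^j\Phi_N$, give (10) with $\omega=\omega_\zeta$.

Suppose next that $H=0$ and $\varrho$ is attained in (7) or (8). The nonzero monodromy eigenvalues of the periodically restarted feedback are those of $\Phi_N$. By Lemma 3, the coefficient of $\delta^{N/\tau}$ in $\Phi_N$ has norm at least $|\varphi|^{N/\tau}$. Likewise, the coefficient of $\delta^{rN}$ in $\Lambda^{r\tau+j}\Phi_N$ has norm at least $|\mu_1\cdots\mu_j\det F|^N$. Lemmas 1 and 2 give (10) with $\omega=\omega_\infty$.

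It remains to treat (7) with $H\ne0$. Then $r>1$, so $C_y=I$. Take a row $\eta\ne0$ with $\eta F=\varphi\eta$ and $\eta H=0$. Either $D_{qu}=0$ or $H=D_{qu}$, so $\eta D_{qu}=0$. Also $\eta C_q\ne0$, because $\eta F\ne0$. By (3), the coefficient of $\delta^{N/\tau}$ in $\eta C_q\Phi_N$ is $\varphi^{N/\tau}\eta C_q$. Lemma 1 at infinity again gives (10). ∎

## V. Construction of Feedback Approaching the Bound

In Subsections A and B it is assumed only that (A1) holds and that $r=1$ or $C_y=I$. Signals are treated as polynomial matrices with $n$ columns, so that $x_0=I$ and $x_k=\Phi_k$. A *row* is an element of $\mathbb K^{1\times n}$.

### A. Information Available to the Controller

Let $W_k$ be the real span of the rows of $y_0,\dots,y_k$. Choosing the feedback at time $k$ is the same as choosing the rows of $u_k$ in $W_k$.

Let $V_k\supseteq W_k$ be the real span of the rows of $x_0,p_0,\dots,p_{k-1}$. Then
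$$V_k=\mathbb R^{1\times n}\oplus\delta V_k',\tag{11}$$
where $V_k'\subseteq V_k$ is spanned by the rows of $q_0,\dots,q_{k-1}$.

The pencil $v\mapsto(\delta-z)v$ from $V_k'$ to $V_k$ is injective for every complex $z$, and so is its leading coefficient. Its Kronecker form therefore gives a basis of $V_k$ made of chains $e_i,\delta e_i,\dots,\delta^{\kappa_i}e_i$. By (11) there are $n$ chains. The matrix $e$ with rows $e_i$ is unimodular, because $V_k$ contains the constant rows.

Define the *depth* of a row at time $k$ by
$$\operatorname{dp}_k\Big(\sum_i\alpha_ie_i\Big):=\min_i(\kappa_i-\deg\alpha_i).$$
The depth of a matrix is the least depth of its rows. A polynomial row $v$ has depth at least $a\ge0$ exactly when $v,\delta v,\dots,\delta^av$ all lie in $V_k$. In particular, $\operatorname{dp}_k(x_k)\ge0$. Moreover,
$$\begin{gathered}\operatorname{dp}_k(\alpha v)=\operatorname{dp}_k(v)-\deg\alpha,\qquad\operatorname{dp}_k(v+v')\ge\min\{\operatorname{dp}_kv,\operatorname{dp}_kv'\},\\ \operatorname{dp}_k\le\operatorname{dp}_{k+1}\le\operatorname{dp}_k+1 .\end{gathered}\tag{12}$$
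For the last line, note that the rows of nonnegative depth are the combinations of elements of $V_k$ with coefficients of nonpositive degree, and that $V_k\subseteq V_{k+1}\subseteq V_k+\delta V_k$.

Let $\mathcal C(\delta)$ and $\mathcal O(\delta)$ be the controllability and observability matrices. Let $\mathcal M$ be the $\mathbb R[\delta]$-module generated by the rows of $\mathcal O$. Under any feedback, the rows of $y_0,\dots,y_{n-1}$ also generate $\mathcal M$. Define
$$\mathcal I:=\{\mathcal CZ\mathcal O:\ Z\text{ a real polynomial matrix}\}.$$
The Cayley–Hamilton theorem gives
$$A_\delta\mathcal I\subseteq\mathcal I,\qquad x_k\equiv A_\delta^k\pmod{\mathcal I}.\tag{13}$$
This holds even for gains that depend polynomially on $\delta$. Let $\pi$ be the product of a nonzero maximal minor of $\mathcal C$ and one of $\mathcal O$. Then $\pi\,\mathbb R[\delta]^{n\times n}\subseteq\mathcal I$.

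The next lemma shows that, after a finite initial experiment, every row has a polynomial approximation in the sense of depth.

**Lemma 4.** Suppose that $A_\delta$ has an unbounded eigenvalue as $\delta\to\infty$. Let $a\ge0$ and let $\beta$ be a nonzero polynomial. There is a feedback on some horizon $k_0\ge2n$ with the following property. For every row $\xi$ and polynomial row $v_0$, some polynomial row $v\equiv v_0\pmod\beta$ satisfies $\operatorname{dp}_{k_0}(v-\xi)\ge a$.

*Proof.* It suffices to achieve $\kappa_i\ge a':=a+\deg\beta$ for all $i$, because then
$$v=v_0+\beta\,[(\xi-v_0)e^{-1}/\beta]_+\,e$$
has the required properties. Define
$$\mathcal N_k:=\{\Omega\in\mathbb R[\delta]^n:\ \deg(v\Omega)<a'\ \ \forall v\in V_k\}.$$
These spaces are finite-dimensional and decrease with $k$. If $\kappa_i<a'$, the $i$th column of $e^{-1}$ lies in $\mathcal N_k$. It is therefore enough to make $\mathcal N_k$ trivial.

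Let $k\ge2n$ and $0\ne\Omega\in\mathcal N_k$. Since $\mathcal M$ has rank $n$, some $v\in W_k$ has $v\Omega\ne0$. Compare the continuation with zero inputs and the continuation with a single nonzero input $u_k=bv$, where $b\in\mathbb R^{n_u}$. The two values of $x_{k+1+j}\Omega$ differ by $A_\delta^jB_\delta b\,(v\Omega)$.

The degrees of $A_\delta^jB_\delta$ are unbounded. Otherwise, by controllability, those of $A_\delta^j$ would be bounded, contrary to the hypothesis. Hence, for suitable $b$ and $j$, one of the two continuations removes $\Omega$ from $\mathcal N_{k+1+j}$. Finitely many repetitions make the space trivial. ∎

Any sufficiently deep correction that is compatible with (13) can be implemented by feedback.

**Lemma 5.** There is an integer $c_1\ge0$, depending only on the system, such that the following holds for every $k\ge2n$ and every earlier feedback. If $\Delta\in\mathcal I$ and $\operatorname{dp}_k(\Delta)\ge c_1$, then $\Delta=\mathcal CU$ for a matrix $U$ whose rows lie in $W_k$.

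*Proof.* The Smith form gives a rational right inverse $\mathcal C^\dagger$ of $\mathcal C$ for which $\mathcal C^\dagger\mathcal C$ is polynomial. The rows of $U:=\mathcal C^\dagger\Delta$ lie in $\mathcal M$ and have depth at least $c_1-\deg\mathcal C^\dagger$. It thus suffices to prove that
$$v\in\mathcal M,\quad\operatorname{dp}_k(v)\ge2n\quad\Longrightarrow\quad v\in W_k.\tag{14}$$
If $C_y=I$, then $W_k=V_k$ and this is immediate.

Let $r=1$. A real translation of $\delta$ changes neither $V_k$ nor the depth, so assume that $(C_y,A)$ is observable. Let $b\le n$ be the least integer with $C_yA^{b-1}B_p\ne0$. There is a constant row $\Gamma$ such that, for zero input, $y_{j+b}=0$ forces $p_j=\Gamma x_j$.

Put $A_z:=A+B_p\Gamma$, and let $\mathcal V$ be the unobservable subspace of $(C_y,A_z)$. The pair $(\Gamma,A_z|_{\mathcal V})$ is observable, since an unobservable eigenvector would also be one for $(C_y,A)$. As $\Gamma$ is a single row, there is a polynomial $\Theta$ in $A_z|_{\mathcal V}$ with $C_q=\Gamma\Theta$ on $\mathcal V$.

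Set $m:=k-n\ge n$. Let $\mathcal Z$ be the space of those $\hat x\in\mathcal V$ for which some linear functional $\ell_{\hat x}$ on $V_m$, applied row by row, satisfies
$$\ell_{\hat x}(x_j)=A_z^j\hat x\quad(j\le m),\qquad\ell_{\hat x}(p_j)=\Gamma A_z^j\hat x\quad(j<m).$$
Such a functional is unique, and it vanishes on $y_j$ and $u_j$ for $j\le m$. Any functional on $V_k$ that vanishes on $W_k$ turns the signals into a trajectory with zero input and output. Its restriction to $V_m$ is therefore some $\ell_{\hat x}$. By (12), the row $v$ in (14) has $\operatorname{dp}_m(v)\ge n$. It remains to show that $\ell_{\hat x}(v)=0$ for all $\hat x\in\mathcal Z$.

Using (11), define $\ell'(v_0+\delta v'):=v_0\Theta\hat x+\ell_{\hat x}(v')$. Then
$$\ell'(p_j)=\ell_{\hat x}(q_j)=\Gamma A_z^j\Theta\hat x .$$
Induction on $j$ gives $\ell'(x_j)=A_z^j\Theta\hat x$, $\ell'(y_j)=0$ and $\ell'(u_j)=0$. Thus $\Theta\mathcal Z\subseteq\mathcal Z$ and
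$$\ell_{\Theta\hat x}(\delta v')=\ell_{\hat x}(v'),\qquad v'\in V_m'.\tag{15}$$

Split $\mathcal Z$ into the subspaces on which $\Theta$ is nilpotent and invertible. On the first, (15) gives $\ell_{\hat x}(v)=\ell_{\Theta^n\hat x}(\delta^nv)=0$. On the second, it gives
$$\ell_{\hat x}\Big(\sum_av_a\delta^a\Big)=\sum_av_a\Theta^{-a}\hat x .$$
This formula extends these functionals to all polynomial rows, and their common kernel is then an $\mathbb R[\delta]$-module. The kernel contains the rows of $y_0,\dots,y_{n-1}$, so it contains $\mathcal M$. This proves (14). ∎

### B. Stabilization from Pointwise Conditions

**Theorem 4.** Let (A1) hold, and let $r=1$ or $C_y=I$. Let $\tau,R\ge1$ be integers. Suppose that, as $\delta\to\infty$, $R$ eigenvalues of $A_\delta^\tau$ have moduli asymptotic to $\gamma_i|\delta|$ for $i\le R$, and that the remaining moduli tend to finite limits $\gamma_j$ for $j>R$. Assume that
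$$0<\gamma_i<2\quad(i\le R),\qquad\prod_{i\le R}\frac{\gamma_i}2\prod_{j>R}\max(1,\gamma_j)<1,\tag{16}$$
and that the hidden modes satisfy
$$|\lambda_l(\zeta)|^\tau<\psi(\zeta)\quad(\zeta\in\mathbb C),\qquad\prod_l\max(1,|\lambda_l(\zeta)|^\tau)<\psi(\zeta)^R\quad(\zeta\notin[-1,1]).\tag{17}$$
Then $\rho^*<1$.

*Proof.* The final state will be a sum of columns, whose growth is dictated by the plant, times rows that the controller makes small. The notation $a_s\lesssim b^s$ means that $\limsup a_s^{1/s}\le b$.

*Step 1: Coordinates at infinity.* Group the eigenvalues of $A_\delta^\tau$ according to whether they are bounded and to the value of $\gamma_i$. For large $|\delta|$ the groups are separated, so they define coprime factors of the characteristic polynomial over $\mathbb K$. On each corresponding invariant subspace, put $\delta^{-1}A_\delta^\tau$ in Frobenius form if the group is unbounded, and $A_\delta^\tau$ otherwise. This gives an invertible $S$ over $\mathbb K$ with
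$$S^{-1}A_\delta^\tau S=\operatorname{diag}(\delta I_R,I)\,D .$$
The matrix $D$ is block diagonal. It is holomorphic at infinity, because its blocks are companion matrices of polynomials with bounded roots. The block containing index $i$ has only eigenvalues of modulus $\gamma_i$ at infinity.

Put $c:=c_1+n\tau$. Multiply $S$ by a power of $\delta$ so that $\deg S^{-1}\le-c$, and set
$$d:=\deg S,\qquad\kappa:=c+d+\deg\pi .$$
A row is called *deep* if its current depth is at least $\kappa$. By (12), a deep row remains deep. Cauchy's estimates on large circles give
$$\big\|i\text{th column of }[SD^s]_+\big\|_\infty\lesssim\gamma_i^s .\tag{18}$$

*Step 2: Coordinates at the roots of $\pi$.* At each root $\zeta$, choose a strictly proper controller of order $n$ that places all closed-loop eigenvalues at zero, except the hidden modes. Make conjugate choices at conjugate roots, and interpolate the controller matrices by real polynomials. This auxiliary controller is never implemented. Let $A_c(\delta)$ be its closed-loop matrix and let $E:=[I_n\ 0]$. By (13), $EA_c^kE^T\equiv A_\delta^k\pmod{\mathcal I}$.

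From now on, let $\zeta$ run over the roots of $\pi$ with $\operatorname{Im}\zeta\ge0$. Let $\pi_\zeta$ be the real factor of $\pi$ that collects the roots $\zeta$ and $\bar\zeta$, with multiplicity. Near $\zeta$, choose a holomorphic basis $P(\delta)$ adapted to the spectral projections of $A_c(\delta)$, grouping eigenvalues by their modulus at $\zeta$. Take $P$ real if $\zeta$ is real. Then
$$EA_c^kE^T=\sum_l(EA_c^kP_l)\,(P^{-1}E^T)_l ,$$
where $P_l$ is a column and the second factor is a row. Each term is associated with an eigenvalue $\lambda_l$ of $A_c(\zeta)$, which is a hidden mode or zero. Use disjoint sets of indices $l$ for different $\zeta$.

By Hermite interpolation, choose real polynomial columns $Y_l^{(k)}$ of degree less than $\deg\pi$, and real polynomial rows $h_l^0$, that agree with the two factors modulo $\pi_\zeta$. Require also that $h_l^0\equiv0\pmod{\pi/\pi_\zeta}$. Then, for any rows $h_l\equiv h_l^0\pmod\pi$,
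$$\sum_lY_l^{(k)}h_l\equiv A_\delta^k\pmod{\mathcal I},\qquad\|Y_l^{(k)}\|_\infty\lesssim|\lambda_l|^k .\tag{19}$$
The bound follows from Cauchy's estimates on small circles around $\zeta$, if a fixed linear interpolation operator is used.

*Step 3: Tracking.* Apply Lemma 4 with $a=\kappa$ and $\beta=\delta^d\pi$. By (12), its conclusion persists after time $k_0$. Say that the state *tracks* a matrix $\xi$ at time $k$ if $\operatorname{dp}_k(x_k-\xi)\ge c$.

In that case, $x_{k+n\tau}$ can be made equal to any polynomial matrix $X$ such that
$$X\equiv A_\delta^{k+n\tau}\pmod{\mathcal I},\qquad\operatorname{dp}_k(X-A_\delta^{n\tau}\xi)\ge c_1 .\tag{20}$$Indeed, $X-A_\delta^{n\tau}x_k$ satisfies the hypotheses of Lemma 5. That lemma supplies the last $n$ inputs, and the earlier ones are set to zero. By Lemma 4, $X$ can be chosen so that the new state tracks $A_\delta^{n\tau}\xi$. Tracking can thus be continued for any multiple of $n\tau$ steps.

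At times $k=k_0+\tau s$, with $s$ a multiple of $n$, the tracked matrix will be
$$\xi=SD^s\pi g,$$
where $g$ is a polynomial matrix with rows $g_i$. Rows with $i\le R$ are called *fast*, and the others *slow*. Two operations preserve tracking.

- **(O1)** Add a deep polynomial row to any $g_i$. This changes $\xi$ by a matrix of depth at least $c$.
- **(O2)** Run for $\tau N$ steps, where $n$ divides $N$. This increases $s$ by $N$ and multiplies every fast row by $\delta^N$.

Tracking implies $\operatorname{dp}(\xi)\ge0$. Since the fast part of $D$ is invertible at infinity, every fast row then has depth at least $c+\deg\pi=\kappa-d$. Consequently,
$$\text{after (O2) turns a fast row }a\text{ into }\delta^Na,\ \text{ the row }Qa\text{ is deep for all }Q\in\mathcal P_{N-d}.\tag{21}$$

*Step 4: Initialization.* At time $k_0$, use Lemma 4 to choose $g\equiv0\pmod{\delta^d\pi}$ such that $g-S^{-1}x_{k_0}/\pi$ is deep. Tracking then holds with $s=0$, and $\operatorname{dp}(g)\ge\kappa-d$. Thus every fast row is divisible by $\pi$. Every slow row has the form $g_j=\delta^d\tilde g_j$, with $\tilde g_j$ a deep polynomial row.

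Use Lemma 4 again, with $\xi=0$, to choose deep rows $h_l\equiv h_l^0\pmod\pi$. Positive upper bounds $\sigma(\cdot)$ on the $\|\cdot\|_\infty$ norms of the fast rows, the $\tilde g_j$ and the $h_l$ are maintained below.

*Step 5: Reducing the rows $h_l$.* By (17), there are integers $J\ge1$ and $0\le J_l\le J$ such that, at every root $\zeta$,
$$\sum_{l\text{ at }\zeta}J_l\le RJ,\qquad|\lambda_l|^\tau<\psi(\zeta)^{J_l/J}.\tag{22}$$
Take $J_l=0$ when $\zeta\in[-1,1]$.

There will be $J$ stages, each lasting $\tau N$ steps, where $N$ is a large multiple of $n$. For each $\zeta$, list its indices $l$ consecutively with multiplicities $J_l$. Assign the list to stages $1,\dots,J$ of the first fast row, then of the second, and so on. This is McNaughton's wrap-around rule [16]. In any stage, each $l$ appears at most once, and each fast row receives at most one index from each $\zeta$.

Let $M:=N-d-\deg\pi$ and define
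$$Q_\infty:=\pi T_M\,[\delta^N/(\pi T_M)]_+ .$$
Then $\pi$ divides $Q_\infty$, and $\deg(\delta^N-Q_\infty)<N-d$. The polynomial $T_M$ has leading coefficient $2^{M-1}$ and all its roots in $[-1,1]$. The last factor of $Q_\infty$ therefore has degree $d$ and coefficients $O(N^d2^{-N})$.

For $\zeta\notin[-1,1]$, let $Q_\zeta:=T_Mw_\zeta$, where $\deg w_\zeta<\deg\pi$ and
$$w_\zeta\equiv T_M^{-1}\pmod{\pi_\zeta},\qquad w_\zeta\equiv0\pmod{\pi/\pi_\zeta}.$$
Since $|T_M|^{1/M}\to\psi$ locally uniformly off $[-1,1]$, Cauchy's estimates bound $w_\zeta$. Altogether,
$$\|Q_\infty\|_\infty\lesssim2^{-N},\qquad\|Q_\zeta\|_\infty\lesssim\psi(\zeta)^{-N}.$$

At the start of a stage, use (O1) to replace each fast row by
$$a_i:=g_i+\sum_{l\text{ assigned to }i}\epsilon_lh_l,\qquad\epsilon_l:=\sigma(g_i)/\sigma(h_l).$$
Then $\|a_i\|_\infty\le(1+\deg\pi)\sigma(g_i)$. Apply (O2), and afterwards set
$$g_i\leftarrow Q_\infty a_i,\qquad h_l\leftarrow Q_\zeta a_i/\epsilon_l\quad(l\text{ at }\zeta,\text{ assigned to }i).$$
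By (21), the first replacement is an instance of (O1), and the new $h_l$ is deep. The fast rows remain divisible by $\pi$. Since $a_i\equiv\epsilon_lh_l\pmod{\pi_\zeta}$, the residue of $h_l$ modulo $\pi$ is unchanged.

Up to the factor $1+\deg\pi$, the bounds $\sigma(g_i)$ and $\sigma(h_l)$ are multiplied by $\|Q_\infty\|_\infty$ and $\|Q_\zeta\|_\infty$, respectively. After the $J$ stages, $s=JN$, and as $N\to\infty$,
$$\sigma(g_i)\lesssim2^{-s}\quad(i\le R),\qquad\sigma(h_l)\lesssim\psi(\zeta)^{-sJ_l/J}.\tag{23}$$
The slow rows have not changed.

*Step 6: Reducing the slow rows.* Take a fast row $g_i$, a slow row $g_j=\delta^d\tilde g_j$ and a number $\theta\ge1$. By (O1), replace $g_i$ by
$$a:=g_i+\epsilon\tilde g_j,\qquad\epsilon:=\theta\sigma(g_i)/\sigma(\tilde g_j).$$
Apply (O2) with a fixed multiple of $n$, at least $2d$, in place of $N$. By (21), both $a$ and $\delta^da$ are now deep. Hence (O1) permits the replacement
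$$\tilde g_j\leftarrow\tilde g_j-a/\epsilon=-g_i/\epsilon ,$$
where $g_i$ is the original fast row. The new $\tilde g_j$ is deep.

Multiplication by $\delta$ does not increase $\|\cdot\|_\infty$. This exchange therefore divides $\sigma(\tilde g_j)$ by $\theta$, multiplies $\sigma(g_i)$ by at most $2\theta$, and increases no other bound.

Put $\alpha_i:=\log(2/\gamma_i)>0$ for $i\le R$. By (16), there are numbers $\beta_j>\log\max(1,\gamma_j)$, for $j>R$, with $\sum\beta_j<\sum\alpha_i$. Perform one exchange for each pair $(i,j)$, with
$$\log\theta=JN\,\alpha_i\beta_j\Big/\sum_{i'}\alpha_{i'} .$$
Now $s=JN+O(1)$, and there are numbers $b_i$ such that
$$\|g_i\|_\infty\lesssim b_i^s,\qquad\gamma_ib_i<1,\qquad i=1,\dots,n.\tag{24}$$

*Step 7: The final state.* At the current time $k$, we have $\operatorname{dp}_k(\pi g)\ge c$. Put $g':=\operatorname{diag}(\delta^nI_R,I)\,g$ and
$$X:=[SD^{s+n}]_+\,\pi g'+\sum_lY_l^{(k+n\tau)}h_l .$$
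The first condition of (20) follows from (19). For the second, note that $A_\delta^{n\tau}\xi=SD^{s+n}\pi g'$. Taking the polynomial part of $SD^{s+n}$ makes an error of depth at least $c-n\ge c_1$. The sum over $l$ has depth at least $\kappa-\deg\pi\ge c_1$. Hence $\Phi_{k+n\tau}=X$ is achievable.

By (18) and (24), the first term of $X$ tends to zero uniformly on $[-1,1]$ as $N\to\infty$. By (19), (22) and (23), so does the second. Therefore $\rho^*<1$. ∎

### C. Proof of Theorem 1

Dividing $A,B_u,B_p$ by $\rho>0$ divides both $\rho^*$ and $\varrho$ by $\rho$. In view of Theorem 3, it suffices to show that $\varrho<1$ implies $\rho^*<1$.

Suppose that $\varrho<1$. Then (6) gives (17) with $R=r\tau$. Condition (16) will be arranged by a preliminary time-invariant controller. Its states are appended to the plant as measured states with their own inputs, and a new free input is added to $u$. This preserves the form (1), assumption (A1), the alternative $r=1$ or $C_y=I$, and all finite hidden modes.

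If $H=0$, choose a controller that places all closed-loop eigenvalues of $\Sigma_\infty$ at zero, except its hidden modes. By Lemma 3, the unbounded eigenvalues have $\gamma_i=|\varphi|$, each repeated $\tau$ times. The remaining $\gamma_j$ equal $|\mu_j|^\tau$ or zero. Thus (7) and (8) give (16).

If $H\ne0$, use the full column rank of $L$ to choose a static gain $K_0$ such that the controllable eigenvalues of $F_0:=F+HK_0L$ equal a small $\epsilon>0$. The other eigenvalues are nonzero, because $[F\ H]$ has full row rank. By (7), their moduli are less than two. Hence $F_0$ is invertible, and $\det F_0\to0$ as $\epsilon\to0$.

Close this loop and insert a one-step delay at the remaining input. The resulting auxiliary system has the same $\tau$, with leading coefficients $F_0$ and $H=0$. The preceding construction gives (16) for small $\epsilon$, provided its hidden modes at infinity are bounded independently of $\epsilon$.

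To prove this, let $\chi(z,K)$ be the coefficient of $\delta^r$ in $\det(zI-A_\delta-B_\delta KC_y)$. Fix $K_1$ with $F+HK_1L$ invertible. Then $\chi(\cdot,K_1)$ is a nonzero polynomial. Let $\mu\ne0$ be a hidden mode at infinity of the auxiliary system. Choose real $a,b$ with $a\mu^{-1}+b\mu^{-2}=1$, and consider the controller
$$K(z):=K_0+(az^{-1}+bz^{-2})(K_1-K_0).$$
This is a feedback around the auxiliary system. By Lemma 3, $\mu$ is a limit of its closed-loop eigenvalues. Dividing the characteristic equation by $\delta^r$ and letting $\delta\to\infty$ gives
$$\chi(\mu,K_1)=\chi(\mu,K(\mu))=0 .$$
All these modes therefore lie in a fixed finite set, and their number is at most $n+n_u$.

In both cases Theorem 4 applies to the augmented system. Setting the initial controller state to zero gives a feedback (2) for the original system with $\|\Phi_N\|_\infty<1$. ∎

**Remark 3.** The construction uses long periods and exact cancellations. No useful bound on the gains or the transient response is claimed.

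## VI. Feasibility Analysis

Disturbances are now restored. Let $x_0=0$, and let each entry of $w_k$ range over $[-\varepsilon,\varepsilon]$. The states and inputs are required to lie in given compact neighborhoods of the origin. Horizon $N$ is called *feasible* if some feedback (2) meets these constraints up to time $N$, for all such disturbances and every constant $\delta\in[-1,1]$. The feedback may depend on $N$.

**Theorem 5.** Under (A1) and (A2), there exists $\varepsilon>0$ for which every horizon is feasible if and only if $\varrho<1$. Moreover, if the state constraints imply that every entry has modulus at most $\bar x$, feasibility of horizon $N$ requires
$$\varepsilon\,(1+\varrho+\dots+\varrho^{N-1})\le n\bar x .\tag{25}$$

*Proof.* If $\varrho<1$, Theorem 1 gives a periodic controller that is exponentially stabilizing, uniformly in $\delta$. The states and inputs are then bounded by a fixed multiple of $\varepsilon$, so the constraints hold for small $\varepsilon$.

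Conversely, fix a feasible feedback. Let $\Phi^{(j)}(\delta)$ be the response of $x_N$ to $w_{N-1-j}$. Maximizing the modulus of each entry of $x_N$ over the disturbances gives
$$\varepsilon\sum_{j<N}\|\Phi^{(j)}(\delta)\|\le n\bar x,\qquad\delta\in[-1,1].$$
Each $\Phi^{(j)}$ is the transition matrix of a causal linear feedback on horizon $j$. By Theorem 3 and Jensen's inequality, $\int\|\Phi^{(j)}\|\,d\omega\ge\varrho^j$. Integration gives (25), which fails for large $N$ if $\varrho\ge1$. ∎

**Remark 4.** When $\varrho\ge1$, no improvement of the multipliers or the linearization in [1] can prevent infeasibility at long horizons under these disturbances. The obstruction lies in the parameterization (2). This conclusion also holds for a time-varying parameter, since constant sequences are then admissible.

## VII. Examples

The following values are obtained directly from Theorem 1.

### A. Example 1: Gain Margin

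Consider a minimal, strictly proper single-input single-output plant with relative degree $\tau$ and poles $\lambda_i$. Its input is multiplied by an unknown gain in $[k_1,k_2]$, where $0<k_1<k_2$.

Here $r=1$, $F=0$ and $H\ne0$, so only (6) is present. Modes are hidden only at zero gain, where all of them are hidden. The corresponding parameter value satisfies
$$\psi(\zeta)=\frac{\sqrt{k_2}+\sqrt{k_1}}{\sqrt{k_2}-\sqrt{k_1}}.\tag{26}$$
Define
$$m:=\max\Big\{\max_i|\lambda_i|^\tau,\ \prod_i\max(1,|\lambda_i|)\Big\}.$$
Then a causal linear controller stabilizes the family, uniformly in the gain, if and only if
$$\frac{k_2}{k_1}<\left(\frac{m+1}{m-1}\right)^2,$$
with no restriction when $m=1$. The finite zeros of the plant play no role.

For example, take the plant $(z-b)/(z(z-2))$ with $b\notin\{0,2\}$. Its supremal gain margin under linear time-varying control is $9$. Its optimal time-invariant margin tends to $1$ as $b\to2$ [6].

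### B. Example 2: Two-Mass-Spring System

Consider the second example of [1], with unit masses, an Euler step of $0.1$, and a spring constant in $[k_1,k_2]$, where $0<k_1<k_2$. Here
$$r=1,\qquad\tau=2,\qquad H=0,\qquad F=-0.01(k_2-k_1).$$
The system is minimal except at zero stiffness. There the second mass is uncontrollable, giving the hidden modes $1,1$. At infinite stiffness the limit is a rigid body with no hidden modes. With $\psi$ given by (26),
$$\rho^*=\max\left\{\psi^{-1/2},\ \sqrt{(k_2-k_1)/200}\right\}.$$
For the interval $[0.5,10]$ used in [1], this gives $\rho^*\approx0.797$.

If only the position of the second mass is measured, all four modes are hidden at zero stiffness. The first term becomes $\psi^{-1/4}$, and $\rho^*\approx0.893$ on the same interval.

In both cases, robust stabilization by causal linear feedback is possible exactly when $k_2-k_1<200$. This is a stability limit. It is not directly comparable with the constrained tracking results of [1].

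### C. Example 3: Generic Systems with Several Inputs

Let $C_y=I$ and $n_u\ge2$. Loss of rank of an $n\times(n+n_u)$ matrix has complex codimension $n_u+1\ge3$, whereas $[zI-A_\delta\ \ B_\delta]$ depends on only two complex variables. For generic $(A,B_u)$ there are therefore no finite hidden modes. The pair $(F,H)=(C_qB_p,D_{qu})$ is also generically controllable.

Hence $\rho^*=0$ for generic data. Since these properties are unaffected by rescaling $\delta$, periodic linear feedback achieves any prescribed decay rate on any bounded parameter interval.

## VIII. Conclusion

The optimal worst-case decay rate of causal linear feedback has been determined for systems with one constant real parameter that are minimal at some parameter value. The formula covers output feedback when the parameter is non-repeated, and state feedback under a generic rank condition when it is repeated. It decides whether the RMPC parameterization can remain feasible at all horizons under small disturbances. Without disturbances, the strictly feasible finite-horizon state-feedback problem reduces exactly to a semidefinite program.

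The results do not cover several parameters, output feedback with a repeated parameter, or state feedback when the rank condition fails. Bounds on the period and gains needed to approach the optimal rate also remain open.
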